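# A Short Proof of Grokking at the Edge of Linear Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the logistic model of grokking of Beck, Levi and Bar Sinai. Their main theorem states that the model generalizes perfectly exactly when the training set is not linearly separable from the origin, and gives the limiting accuracy otherwise. We derive it from one monotone quantity, $\|S-bp\|^2+2Cb$, where $S$ is the weight vector, $b$ is the bias, $C$ is a constant, and $p$ is the point of the convex hull of the data nearest to the origin. The proof treats the logistic loss directly and uses no implicit bias theorem, change of time or support vector machine. It extends to gradient descent with any learning rate. For Gaussian data we also prove the accompanying claim that generalization can be delayed arbitrarily long, with a power-law lower bound on the delay.

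## 1. Introduction

A model is said to grok when its test accuracy rises long after it has fitted the training set (Power et al., 2022). Beck et al. (2025) found this behavior in logistic regression on $N$ Gaussian points in $d$ dimensions. Their account rests on a dichotomy, their Proposition 3.2: the model eventually generalizes if the convex hull of the data contains the origin, and overfits forever if it does not. The two cases meet at $\lambda=d/N=1/2$, and grokking appears just below this value.

Their proof of the dichotomy has four ingredients. It imports the implicit bias theorem of Soudry et al. (2018), replaces the logistic loss by the exponential loss, passes to a "conformal time" whose divergence needs a separate argument, and solves a support vector machine (SVM) problem in $d+1$ dimensions. We show that all four can be dropped.

The contributions of this paper are as follows.

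1. One differentiation shows that $S=bp+O(\sqrt{|b|})$ for every dataset and initialization. This settles both sides of the dichotomy at once and gives the accuracy formula.
2. A short convexity argument shows that $S$ converges in the inseparable case, which completes the theorem.
3. For Gaussian data of scale $\sigma$, we show that the limiting weight norm diverges as $\lambda\uparrow1/2$, and that the test accuracy stays near chance for a time polynomial in $(1-2\lambda+1/\sigma)^{-1}$.
4. We extend the dichotomy to every finite learning rate.

The idea behind the proof is that *the weights should be compared with the bias*. The test accuracy depends only on their ratio, so we never need to know how either one grows with time.

Sec. 2 reviews earlier work. Sec. 3.1 fixes the model, Secs. 3.2 and 3.3 contain the whole proof of the main theorem, and Sec. 3.4 treats the delay. Sec. 4 examines a two-point example, Sec. 5 covers finite learning rates, and Sec. 6 concludes. The appendices prove two facts about Gaussian samples.

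## 2. Related Work

The model and the statement of Theorem 2 are due to Beck et al. (2025), as are Proposition 3 and the qualitative form of Theorem 5. Delayed generalization has since been proved for ridge regression (Xu et al., 2026), for a bilinear model with squared loss (Gning and Dohmatob, 2026), and for linear classifiers with a fixed margin (Vedantam et al., 2026). These works concern other settings, and we know of no later proof of the dichotomy.

The closest arguments come from the study of implicit bias. Soudry et al. (2018, App. A.1) differentiate the squared distance to a point moving along the maximum-margin ray, and we borrow this type of potential. Their point moves like $\log t$ and has an offset built from the SVM dual coefficients. Their short proof covers the exponential loss on generic data, and the general case takes considerably more work. Our point is moved by the bias itself and needs no offset. Other routes to the limiting direction use duality (Ji and Telgarsky, 2019, 2021), or a change of time followed by optimality conditions (Pesme et al., 2024). Our error term has the same order in $t$ as that of Ji and Telgarsky (2019).

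Measuring progress by accumulated gradient weight is common in this literature and goes back to the perceptron (Novikoff, 1962). The nearest-point inequality (4) underlies the algorithm of Gilbert (1966). Wu et al. (2023) establish implicit bias for arbitrary learning rates under nondegeneracy assumptions. Wen et al. (2026, App. D.2) use an entropy inequality between an iterate and its next update, similar in spirit to (6).

The comparison inequality (8) is standard for convex gradient flow; see Shamir (2021) for related estimates on separable data. App. B applies the Gaussian width method of Gordon (1988). Conic geometry has been used for random feasibility problems by Amelunxen and Lotz (2014), and for the logistic estimator below $\lambda=1/2$ by Sur et al. (2019).

## 3. Grokking in Logistic Classification

### 3.1 Model setup

We use the $d$-dimensional model with bias in which Beck et al. state their results. The samples $x_1,\dots,x_N\in\mathbb R^d$ all carry the label $-1$. They are arbitrary unless we call them Gaussian, which means independent with law $\mathcal N(0,\sigma^2I_d)$. We write $\langle\cdot\rangle$ for the average over $i$, and $R=\max_i\|x_i\|$.

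**Loss and accuracy.** The outputs are $f_i=S\cdot x_i+b$. The training loss is $\mathcal L(S,b)=\langle\ell(f_i)\rangle$, where $\ell(f)=\log(1+e^f)$. The derivative $\ell'(f)=e^f/(1+e^f)$ is increasing and less than $1$, and

$$0<\ell'(f)\le\ell(f)\le e^f. \tag{1}$$

Test points have law $\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$. If $y$ is standard normal with distribution function $\Phi$, then

$$\mathcal L_{\rm gen}=\mathbb E\,\ell(b+\sigma\|S\|y),\qquad 
\mathcal A_{\rm gen}=\mathbb P(b+\sigma\|S\|y\le0)=\Phi\Big(\frac{-b}{\sigma\|S\|}\Big). \tag{2}$$

*Perfect generalization* means that $\mathcal L_{\rm gen}\to0$ and $\mathcal A_{\rm gen}\to1$ as $t\to\infty$.

**Optimizer.** We run gradient flow from an arbitrary initial point, with the learning rate absorbed into $t$:

$$\dot S=-\langle\ell'(f_i)\,x_i\rangle,\qquad \dot b=-\langle\ell'(f_i)\rangle. \tag{3}$$

The vector field is smooth and bounded, so the solution exists for all time.

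### 3.2 One estimate for the generalizing and over-fitting solutions

The data are *separable* (from the origin) if some unit vector $v$ has $\min_i v\cdot x_i>0$. The largest such minimum is the *margin*.

Let $K$ be the convex hull of the samples, let $p$ be its point of least norm, and put $M=\|p\|$. Moving from $p$ towards $x_i$ cannot reduce the norm, so

$$p\cdot(x_i-p)\ge0\qquad\text{for all } i. \tag{4}$$

Every unit vector $v$ has $\min_i v\cdot x_i\le v\cdot p\le M$. If $p\neq0$, then $v=p/M$ attains this bound by (4). Thus the data are separable exactly when $p\ne0$, and the margin is then $M$.

**Proposition 1.** *For every dataset and initialization, $b\to-\infty$ and $\|S-bp\|^2=O(|b|)$ as $t\to\infty$.*

*Proof.* By (3), $b$ decreases and $\|\dot S\|\le R|\dot b|$. If $b$ were bounded, then $S$ would be bounded too, and $\dot b$ would stay below a negative constant. This is a contradiction, so $b\to-\infty$.

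Let $m=S\cdot p+b$ be the output at $p$. It decreases, since $\dot m=-\langle\ell'(f_i)(1+p\cdot x_i)\rangle$ and $p\cdot x_i\ge0$ by (4). Because $p\in K$, some $f_i$ is at least $m$. Hence

$$-\dot b\ \ge\ \frac{\ell'(m)}{N}\ \ge\ \frac{e^m}{C},\qquad C=N\big(1+e^{m(0)}\big). \tag{5}$$

Put $V=S-bp$. Once $b\le0$, (4) gives

$$V\cdot(p-x_i)=m-f_i+b\,p\cdot(x_i-p)\ \le\ m-f_i\ \le\ e^{m-f_i}.$$

Multiply by $\ell'(f_i)$, average, and use (1) and (5):

$$V\cdot\dot V=\big\langle\ell'(f_i)\,V\cdot(p-x_i)\big\rangle\ \le\ e^m\ \le\ -C\dot b. \tag{6}$$

So $\|V\|^2+2Cb$ is nonincreasing from then on. $\square$

### 3.3 Separability decides the outcome of training

**Theorem 2** (Beck et al., 2025, Prop. 3.2). *For every dataset and initialization, $b\to-\infty$, and generalization is perfect exactly when the data are not separable. More precisely:*

1. *For inseparable data, $\mathcal A_{\rm gen}\to1$ and $\mathcal L_{\rm gen}\to0$. If the origin lies in the relative interior of $K$, then $S$ converges to a finite minimizer $S_\infty$ of $G(S)=\langle e^{S\cdot x_i}\rangle$.*
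2. *For separable data with margin $M$, we have $\mathcal L_{\rm gen}\to\infty$ and*
$$\mathcal A_{\rm gen}\to\Phi\Big(\frac1{\sigma M}\Big)=\frac12\Big[1+\operatorname{erf}\Big(\frac1{\sigma M\sqrt2}\Big)\Big]<1.$$

The original statement omits the interior condition, although its proof uses it. Nothing is lost by stating it. The condition holds almost surely for inseparable Gaussian data (Proposition 3), and $S$ is unbounded whenever it fails (Sec. 4). The limit $b\to+\infty$ printed in the original is a sign misprint.

*Proof.* **Accuracy.** Proposition 1 gives $\|S\|/|b|\to M$. By (2), this yields both limits of $\mathcal A_{\rm gen}$.

**Loss.** Write $u_+=\max(u,0)$. If $M>0$, then $\ell(f)\ge f_+$ gives

$$\mathcal L_{\rm gen}\ge|b|\,\big(\mathbb E(\sigma My-1)_++o(1)\big)\to\infty.$$

If $M=0$, Proposition 1 provides $\theta\in(0,1]$ with $\theta\sigma^2\|S\|^2\le|b|$ at late times. From $(1+u)^\theta\le1+u^\theta$ for $u\ge0$ we get $\theta\ell(f)\le e^{\theta f}$. Therefore

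$$\theta\mathcal L_{\rm gen}\le e^{\theta b+\theta^2\sigma^2\|S\|^2/2}\le e^{\theta b/2}\to0.$$

**Weights.** The component of $S$ orthogonal to the samples is constant and does not affect $\mathcal L$ or $G$, so we work in their span. There $K$ contains a ball of some radius $r>0$ about the origin, so $G(S)\ge e^{r\|S\|}/N$. Being also strictly convex, $G$ has a unique minimizer $S_\infty$.

Fix $\varepsilon>0$. On the sphere $\|S-S_\infty\|=\varepsilon$, the minimum of $G$ exceeds $G(S_\infty)$. Moreover, $e^{-b}\mathcal L(\cdot,b)\to G$ uniformly on bounded sets as $b\to-\infty$. So there is $c\in(0,1)$ such that, for all sufficiently negative $b$,

$$\mathcal L(S_\infty,b)\le(1-c)\,\mathcal L(S,b)$$

on this sphere. The inequality persists outside the sphere, where $\mathcal L(\cdot,b)$ keeps increasing along rays from $S_\infty$ by convexity. Thus, at late times and whenever $\|S-S_\infty\|\ge\varepsilon$, convexity and (1) give

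$$(S-S_\infty)\cdot\dot S\ \le\ \mathcal L(S_\infty,b)-\mathcal L(S,b)\ \le\ -c\,\mathcal L(S,b)\ \le\ c\,\dot b. \tag{7}$$

Since $b$ decreases to $-\infty$, $S$ must enter the closed $\varepsilon$-ball about $S_\infty$ and then remain there. $\square$

This completes the proof of the main theorem. The link to $\lambda$ is a classical fact, which we recall in App. A.

**Proposition 3.** *Almost surely, Gaussian data are either separable or have the origin in the interior of $K$. If $N\to\infty$ and $d/N\to\lambda$, the probability of separability tends exponentially fast to $1$ for $\lambda>1/2$, and to $0$ for $\lambda<1/2$.*

### 3.4 Why is generalization delayed near $\lambda=\frac12$?

In this subsection the data are Gaussian and $d/N\to\lambda\in(0,1/2)$. "With high probability" means with probability tending to one as $N\to\infty$, with the other parameters fixed.

We now know that the model eventually generalizes with high probability. The delay arises because convexity makes the gradient small early in training, whereas near $\lambda=1/2$ a small gradient requires large parameters. The following lemma, proved in App. B, expresses the second fact.

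**Lemma 4.** *Let $140(1-2\lambda)\le\delta\le1$. With high probability, every $S\in\mathbb R^d$ and every nondecreasing $\varphi:\mathbb R\to[0,\infty)$ with $\langle\varphi(S\cdot x_i)\rangle\le1$ and $\varphi(-7\sigma\|S\|)\ge\delta$ satisfy*

$$\big\|\langle\varphi(S\cdot x_i)\,x_i\rangle\big\|\ge\frac{\sigma\delta^2}{500}.$$

**Theorem 5.** *Suppose that $\|(S(0),b(0))\|\le B$, and put $\Delta=1-2\lambda+1/\sigma$.*

1. *(Divergence of the limit.) With high probability,*
$$\sigma\|S_\infty\|\ge\frac17\log\frac1{140(1-2\lambda)}.$$
2. *(Early fitting.) The training error is at most $\mathcal L/\log2$, and for all $t\ge1$,*
$$\mathcal L(t)\le\frac{2+(B+\log t)^2}{2t}.$$
3. *(Late generalization.) For each $\varepsilon\in(0,1/2)$ there is $\Delta_0(\varepsilon,B)>0$ such that, if $\Delta\le\Delta_0$, then with high probability*
$$\big|\mathcal A_{\rm gen}(t)-\tfrac12\big|\le\varepsilon\qquad\text{for all }\ 2\le t\le\Delta^{-\varepsilon/30}.$$

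*Proof of 5.1.* Set $\delta=140(1-2\lambda)$. We may assume $\delta\le1$, since otherwise the claim is trivial. The minimizer satisfies $G(S_\infty)\le G(0)=1$ and $\nabla G(S_\infty)=0$. Lemma 4 with $\varphi=\exp$ therefore forces $e^{-7\sigma\|S_\infty\|}<\delta$.

*Proof of 5.2.* Each misclassified sample has loss at least $\log2$. Write $w=(S,b)$. For a fixed $w^*$, convexity gives $\frac{d}{dt}\|w-w^*\|^2\le2\mathcal L(w^*)-2\mathcal L(w)$. Integrating, and using that the loss decreases along the flow, we obtain

$$2t\,\mathcal L(w(t))+\|w(t)-w^*\|^2\le2t\,\mathcal L(w^*)+\|w(0)-w^*\|^2. \tag{8}$$

For $w^*=(0,-\log t)$, the right side is at most $2+(B+\log t)^2$ by (1). This proves the claim, and also shows that

$$|b(t)|\le2\log t+B+2\qquad(t\ge1). \tag{9}$$

*Proof of 5.3.* The gradient norm is nonincreasing, because $\frac d{dt}\|\nabla\mathcal L\|^2=-2\nabla\mathcal L^\top(\nabla^2\mathcal L)\nabla\mathcal L\le0$. So for $t\ge2$,

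$$\|\nabla\mathcal L(t)\|^2\le\int_1^2\|\nabla\mathcal L(s)\|^2\,ds\le\mathcal L(1)\le(1+B)^2.$$

Take $\delta=\Delta^{1/3}$. For small $\Delta$ this is allowed in Lemma 4, and $\sigma\delta^2/500\ge\Delta^{-1/3}/500>1+B$. The lemma with $\varphi(u)=\ell'(u+b)$ then forces $\ell'(b-7\sigma\|S\|)<\delta$ for all $t\ge2$. Put $\Lambda=\log(1/\Delta)$. Since $\ell'(-u)\ge e^{-u}/2$ for $u\ge0$, we get

$$|b|+7\sigma\|S\|\ge\Lambda/3-\log2\qquad(t\ge2). \tag{10}$$

For $2\le t\le\Delta^{-\varepsilon/30}$, (9) and (10) give

$$\frac{|b|}{\sigma\|S\|}\le\frac{7(\varepsilon\Lambda/15+B+2)}{3\Lambda/10-B-3}\le2\varepsilon$$

once $\Lambda$ is large. The claim follows from (2), because $\Phi'\le1/2$. $\square$

The time needed to reach any fixed training accuracy below $1$ is thus bounded uniformly in $\lambda$ and $\sigma$. The time needed to generalize diverges as $\lambda\uparrow1/2$ and $\sigma\to\infty$, at any relative rate. This is the grokking described by Beck et al.

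The same bounds account for the non-monotonic test loss. By (9) and (10),

$$\mathcal L_{\rm gen}(2)\ge\frac{\sigma\|S(2)\|}{\sqrt{2\pi}}-|b(2)|\to\infty\qquad\text{as }\Delta\to0.$$

If $\sigma\|S(0)\|$ stays bounded, the test loss therefore rises arbitrarily far above its initial value before it tends to zero.

## 4. Insights From Two Points

Beck et al. illustrate their theory with $d=1$, $x_1=-1$ and $x_2=1-2\lambda$, where $0<\lambda<1$. Here $p=\min(0,x_2)$. For $\lambda<1/2$, Theorem 2 gives $S_\infty=\frac{1}{2(1-\lambda)}\log\frac1{1-2\lambda}$. For $\lambda>1/2$, it gives the limiting accuracy with $M=2\lambda-1$.

**Criticality.** At $\lambda=1/2$ the origin is an endpoint of $K$, and Beck et al. observe, for the exponential loss, that $S$ diverges. In fact $S$ is unbounded under (3) whenever the origin lies on the relative boundary of $K$. To see this, choose $v$ with $v\cdot x_i\ge0$ for all $i$ and $v\cdot x_j>0$ for some $j$. If $S$ were bounded, then $\ell'(f_j)/\langle\ell'(f_i)\rangle$ would stay above a positive constant, since $\log\ell'$ is $1$-Lipschitz. We would get $v\cdot\dot S\le c\,\dot b$ for some $c>0$, so $v\cdot S\to-\infty$, a contradiction. The interior condition in Theorem 2 is therefore necessary for the convergence of $S$.

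## 5. Extension to Finite Learning Rates

Gradient descent adds $\eta$ times the right side of (3) at each step. Our argument for Theorem 2 never used that the loss decreases along the trajectory, so it needs no restriction on $\eta$.

**Proposition 6.** *Proposition 1 and Theorem 2 hold for gradient descent with any constant learning rate $\eta>0$.*

*Proof.* Let $h_k=b_k-b_{k+1}\in(0,\eta)$. Then $\|S_{k+1}-S_k\|\le Rh_k$. As before, $b_k\to-\infty$ and $m_k$ decreases. Inequalities (5)–(7) are pointwise bounds on the vector field (3), so they apply at the iterates. Once $b_k\le0$, expanding the square and using (6) gives

$$\|V_{k+1}\|^2-\|V_k\|^2\le2Ch_k+4R^2h_k^2\le(2C+4R^2\eta)\,h_k.$$

Summing proves Proposition 1, and with it the claims about accuracy and loss.

Now let the origin lie in the relative interior of $K$, and work in the span as before. Then $f_i=b_k+O(\sqrt{|b_k|})\to-\infty$, so $h_k\to0$. Put $D_k=\|S_k-S_\infty\|$. For large $k$ with $D_k\ge\varepsilon$, (7) gives

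$$D_{k+1}^2-D_k^2\le-2ch_k+R^2h_k^2\le-ch_k.$$

Since $\sum_kh_k=\infty$, we have $D_k<\varepsilon$ infinitely often. Late steps have length at most $\varepsilon$ and can increase $D_k$ only when $D_k<\varepsilon$. Hence $D_k\le2\varepsilon$ for all large $k$. $\square$

## 6. Discussion, conclusions and limitations

In this model the bias records the total gradient weight spent so far, and the weights follow it along the direction of $p$. Generalization and overfitting are the cases $p=0$ and $p\ne0$ of one estimate. Its proof uses only the nearest-point inequality, the bound $u\le e^u$ and the formula for $\ell'$.

**Limitations:** Theorem 5 is proved for gradient flow on isotropic Gaussian data, and we do not claim that its constants or rates are sharp. Proposition 1 controls the residual less precisely than the theorem of Soudry et al. (2018), although none of the conclusions above needs more. The method also relies on a feature that is constant once the labels are absorbed into the samples, so it does not cover noise along the axis separating the two classes.

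# Appendix

## A. The separability threshold

*Proof of Proposition 3.* Suppose that the origin is a boundary point of $K$. It is then a convex combination of samples lying in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, at most $d$ samples suffice. These samples are linearly dependent, which has probability zero.

For the second claim we follow Beck et al. and use the theorem of Wendel (1962). For $N$ independent points of $\mathbb R^d$ with a common density symmetric about the origin, it states that

$$\mathbb P(\text{separable})=2^{-(N-1)}\sum_{k=0}^{d-1}\binom{N-1}{k}=\mathbb P\big(\mathrm{Bin}(N-1,\tfrac12)\le d-1\big).$$

Hoeffding's inequality gives both limits, with exponentially small errors. $\square$

By the Borel–Cantelli lemma, the corresponding alternative holds almost surely for all large $N$.

## B. Proof that small gradients require large parameters

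We use one general fact about Gaussian matrices (Gordon, 1988, Cor. 1.2). Let $Z$ be a $d\times N$ matrix with independent standard normal entries, and let $E$ be a nonempty closed subset of the unit sphere of $\mathbb R^N$. Put $\omega(E)=\mathbb E\max_{a\in E}g\cdot a$, where $g\sim\mathcal N(0,I_N)$. Then

$$\mathbb E\min_{a\in E}\|Za\|\ge\sqrt{d-1}-\omega(E),\qquad 
\mathbb E\max_{a\in E}\|Za\|\le\sqrt d+\omega(E). \tag{11}$$

The minimum and the maximum are $1$-Lipschitz functions of $Z$. Each therefore has variance at most $1$, by the Gaussian Poincaré inequality.

*Proof of Lemma 4.* Let $Z$ have columns $x_i/\sigma$. Let $E$ consist of the nonnegative unit vectors $a$ having at least $0.9N$ entries of size at least $\delta\langle a_i\rangle$. This set is closed and contains the positive constant unit vector. Put $\kappa=\delta/20$.

**The width of $E$.** Since $\Phi(-1)>0.158$, with high probability at least $0.15N$ coordinates of $g$ are at most $-1$. On this event, each $a\in E$ has at least $0.05N$ indices with both $g_i\le-1$ and $a_i\ge\delta\langle a_j\rangle$. These indices contribute at most $-\kappa\sum_ia_i$ to $g\cdot a$. Hence

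$$g\cdot a\le\sum_ia_i\big((g_i)_+-\kappa\big)\le\Big(\sum_i(g_i-\kappa)_+^2\Big)^{1/2}.$$

The complementary event contributes at most $o(\sqrt N)$ to $\omega(E)$, by $g\cdot a\le\|g\|$ and Cauchy–Schwarz. Also, $(u-\kappa)_+^2\le u_+^2-\kappa\mathbf 1_{\{u\ge1\}}$, so $\mathbb E(g_i-\kappa)_+^2\le\frac12-\frac\kappa7$. Jensen's inequality now gives

$$\omega(E)\le\sqrt N\Big(\sqrt{\tfrac12-\tfrac{\delta}{140}}+o(1)\Big).$$

**Two bounds on $Z$.** Our hypothesis is $\lambda\ge\frac12-\frac\delta{280}$, so

$$\sqrt\lambda-\sqrt{\tfrac12-\tfrac\delta{140}}\ \ge\ \frac{\delta}{280\sqrt2}\ >\ \frac\delta{400}.$$

Apply (11) and Chebyshev's inequality to $E$, and also to the whole sphere, whose width is at most $\sqrt N$. With high probability,

$$\min_{a\in E}\|Za\|\ge\frac{\delta\sqrt N}{400},\qquad\|Z\|_{\rm op}\le2\sqrt N. \tag{12}$$

**Conclusion.** Assume (12), take $S$ and $\varphi$ as in the lemma, and set $a_i=\varphi(S\cdot x_i)$. Since $\sum_i(S\cdot x_i)^2\le4N\sigma^2\|S\|^2$, at most $4N/49<0.1N$ indices have $S\cdot x_i<-7\sigma\|S\|$. All the others have $a_i\ge\delta\ge\delta\langle a_j\rangle$. Thus $a/\|a\|\in E$ and $\|a\|\ge0.9\,\delta\sqrt N$. By (12),

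$$\|\langle a_ix_i\rangle\|=\frac\sigma N\|Za\|\ge\frac{0.9\,\sigma\delta^2}{400}\ge\frac{\sigma\delta^2}{500}.\qquad\square$$
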